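# The implicit Euler scheme for the Cahn-Hilliard variational inequality near a smooth interface: uniqueness and accuracy uniformly in the interface width

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit Euler step of length $\tau$ for the Cahn-Hilliard variational inequality with interface parameter $\varepsilon$ is a minimization problem, which is known to be uniquely solvable for $\tau<4\varepsilon^3$. We show that this restriction disappears for developed interfaces. Let the dimension be two or three, let the Mullins-Sekerka flow have a smooth solution on $[0,T]$ which stays away from the boundary, and let the initial data be well prepared. Then for all small $\varepsilon$ and all small $\tau$, with no relation between the two, every step up to time $T$ has exactly one global minimizer. The time discretization error in $H^{-1}$ is at most $C\tau$, with $C$ independent of $\varepsilon$. Space is not discretized. The main tool is a lower bound for the energy at a transition layer which holds against all competitors and is uniform in $\varepsilon$.

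**Mathematics Subject Classification.** 35K55, 35K85, 35R35, 65M12, 65M15.

**Keywords and phrases.** Cahn-Hilliard equation, obstacle potential, minimizing movements, calibration, uniform error estimates.

## 1. Introduction

The Cahn-Hilliard model with the obstacle potential of Blowey and Elliott [6,7] describes two pure phases separated by a layer whose width is proportional to $\varepsilon$. It is the $H^{-1}$-gradient flow of a nonconvex energy, so an implicit Euler step is a minimization problem. Blank, Butz and Garcke [5] solve its discretization by a primal-dual active set method. They prove uniqueness of the minimizer for $\tau<4\gamma\varepsilon^3$, where $\gamma$ is the gradient energy coefficient. They also report that so severe a restriction was not observed in their computations, and that the implicit scheme follows the sharp interface solution with larger steps than the semi-implicit one. This suggests a question: *once the interfaces have formed, does the time step have to depend on $\varepsilon$ at all?*

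The analyses known to us tie $\tau$ to $\varepsilon$. The error bounds in [7] are for fixed $\varepsilon$. For smooth potentials, Feng and Prohl [15,16] used the spectral estimate of [9] to obtain constants which are polynomial in $1/\varepsilon$, for steps below a power of $\varepsilon$. The convexity threshold $\tau\sim\varepsilon^3$ is also studied in [23]. Cheng, Li, Promislow and Wetton [11] give formal and numerical evidence that the implicit scheme tolerates larger steps. For radial solutions of the Allen-Cahn equation they prove this for $\tau=o(\varepsilon)$.

More is known when only one of the two parameters is present. For $\tau=0$ and smooth potentials, convergence to the Mullins-Sekerka flow is proved in [2], and with sharp rates by Dong [14]. For $\varepsilon=0$ the scheme is that of Luckhaus and Sturzenhecker [18]. Fusco, Julin and Morini [17] recently showed that its interfaces stay regular and converge to the classical solution.

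In this paper we show that the answer to the question is no, for uniqueness and for accuracy alike. This holds in two and three dimensions, for well prepared data, as long as the limit flow is smooth and stays away from the boundary. To our knowledge neither statement was known, for the obstacle potential or for a smooth one. The interface may travel many times its own width in one step, so a linearized estimate does not suffice. We replace it by a nonlinear one, Theorem 2.1.

Several tools come from elsewhere. Calibrating a monotone solution by its translates is classical, see [1]. Height functions obtained by integrating along normals are used in [14]. Propagating the Dirichlet energy of the chemical potential from step to step is also the strategy of [17]. There a lower bound linear in the $H^{-1}$-distance is used, whereas we need a quadratic one. The last step of the error analysis follows [4,19].

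Section 2 contains the lower bounds for the energy. In Section 3 we study the regularity of the inactive set. Uniqueness is proved in Section 4 and the error estimate in Section 5. We close this section with the setting and the main result.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded smooth domain. Replacing $(\varepsilon,\tau)$ by $(\sqrt\gamma\varepsilon,\sqrt\gamma\tau)$ we may take $\gamma=1$. On $\mathcal K=\{v\in H^1(\Omega):|v|\le1\}$ we set
$$E(v)=\int_\Omega e(v),\qquad e(v)=\tfrac\varepsilon2|\nabla v|^2+\tfrac1\varepsilon\psi(v),\qquad\psi(s)=\tfrac12(1-s^2).$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\bar v$ for the mean value. The Hilbert norm
$$\|v\|_*^2=\|\nabla(-\Delta)^{-1}(v-\bar v)\|^2+\bar v^2$$
is equivalent to that of $H^1(\Omega)'$. The Laplacian always carries Neumann conditions.

We call $w\in H^1(\Omega)$ a *chemical potential* of $u\in\mathcal K$ if
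$$(w,v-u)\le\varepsilon(\nabla u,\nabla(v-u))-\tfrac1\varepsilon(u,v-u)\qquad\forall v\in\mathcal K.\tag{1.1}$$
Since $w\in L^6$, the regularity theory for obstacle problems [20] then gives $u\in W^{2,6}(\Omega)\subset C^1(\overline\Omega)$ and
$$-\varepsilon^2\Delta u=(u+\varepsilon w)\mathbf 1_{\{|u|<1\}}.\tag{1.2}$$
The Cahn-Hilliard variational inequality consists of (1.1) and $\partial_tu=\Delta w$. We denote its unique solution [6] with initial value $u^0$ by $u_\varepsilon$.

Let $t_n=n\tau$. The implicit scheme takes for $u^n$ a minimizer of
$$F_\tau(v)=E(v)+\tfrac1{2\tau}\|v-g\|_*^2,\qquad v\in\mathcal K,\ \bar v=\bar g,\tag{1.3}$$
with $g=u^{n-1}$. If $|\bar g|<1$, minimizers exist, and each minimizer $u$ has a chemical potential $w$ with
$$u-g=\tau\Delta w,\tag{1.4}$$
see [5, Lemmas 2.1–2.3].

Let $\Gamma_t\subset\Omega$, $0\le t\le T$, be a smooth family of nonempty compact hypersurfaces without boundary which separate $\Omega$ into two phases. They may have several components. Let $z_t$ be the signed distance to $\Gamma_t$ and $\chi(t)=\operatorname{sign}z_t$. We assume that the family solves the Mullins-Sekerka problem, that is,
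$$\partial_t\chi=\Delta w_*\ \text{ weakly},\qquad w_*=-\tfrac\pi4\Delta z_t\ \text{ on }\Gamma_t,\tag{1.5}$$
with $w_*(t)$ bounded in $W^{1,\infty}(\Omega)$. Let $\Theta(\rho)=\sin\rho$ for $|\rho|\le\pi/2$ and $\Theta(\rho)=\operatorname{sign}\rho$ otherwise. We call $u^0\in\mathcal K$ *well prepared* if it has a chemical potential $w^0$ and
$$\|u^0-\Theta(z_0/\varepsilon)\|_\infty\le K\varepsilon,\qquad\|w^0\|_{W^{1,\infty}}\le K.\tag{1.6}$$
Lemma 3.3 gives such data explicitly.

**Theorem 1.1.** *Let $d\in\{2,3\}$ and let $(\Gamma_t)$ be a smooth solution of (1.5) as above. There are $\varepsilon_0,\tau_0,C>0$, depending only on $\Omega$, this solution and $K$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $\tau\le\tau_0$, and let $u^0$ satisfy (1.6). Then for all $n\ge1$ with $t_n\le T$:*

*(i) Problem (1.3) with $g=u^{n-1}$ has exactly one minimizer $u^n$, and every admissible $v$ satisfies*
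$$F_\tau(v)\ge F_\tau(u^n)+\tfrac1{4\tau}\|v-u^n\|_*^2.\tag{1.7}$$

*(ii) $\|u^n-u_\varepsilon(t_n)\|_*\le C\tau$.*

*(iii) $\|w^n\|_{H^1}\le C$ and $\|u^n-\chi(t_n)\|_*\le C(\tau+\varepsilon^{1/2})$.*

Throughout, $\varepsilon$ is small. The constants $c,C$ never depend on $\varepsilon$, $\tau$ or $t$, and $a\approx b$ means $cb\le a\le Cb$.

## 2. Lower bounds for the energy at a transition layer

If $w$ is a chemical potential of $u$, we put
$$\mathcal B(u;v)=E(v)-E(u)-(w,v-u),\qquad v\in\mathcal K.$$
If (1.4) holds and $\bar v=\bar g$, then
$$F_\tau(v)-F_\tau(u)=\mathcal B(u;v)+\tfrac1{2\tau}\|v-u\|_*^2.\tag{2.1}$$
From (1.1) and Young's inequality we always have
$$\mathcal B(u;v)\ge\tfrac\varepsilon2\|\nabla(v-u)\|^2-\tfrac1{2\varepsilon}\|v-u\|^2\ge-\tfrac1{8\varepsilon^3}\|v-u\|_*^2.\tag{2.2}$$
This is the source of the condition $\tau<4\varepsilon^3$. Our aim is to remove the factor $\varepsilon^{-3}$.

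We fix $t$ and omit it. In a tube $\{|z|<\delta_0\}\Subset\Omega$ we use normal coordinates $(y,z)$, $y\in\Gamma$. With $Dv=(\nabla_\Gamma v,v_z)$ we have
$$dx=J\,dy\,dz,\qquad J|\nabla v|^2=A\,Dv\cdot Dv,\qquad A=J\operatorname{diag}(G,1),$$
where $J$ and $G$ are smooth and positive. Let $\Xi\in C_c^\infty(\Omega)^d$ satisfy $|\Xi|\le1$, and $\Xi=\nabla z$ for $|z|\le\delta_0/2$. Let $\Psi(s)=\int_0^s\sqrt{1-r^2}\,dr$ and $\sigma=\Psi(1)-\Psi(-1)=\pi/2$. Note that $|\nabla\Psi(v)|\le e(v)$.

In the next definition $L=L(d)$ is the constant which the proof of Lemma 3.1 produces. The number $\delta\ll\delta_0$ is fixed in this section, depending on $L$ and the geometry. The constants which determine it do not depend on $\delta$.

**Definition 2.1.** A function $u\in\mathcal K\cap C^1(\overline\Omega)$ is a *layer over* $\Gamma$ if $u=\chi$ for $|z|\ge\delta/4$ and, in the tube,
$$L^{-1}\sqrt{1-u^2}\le\varepsilon u_z\le\varepsilon|\nabla u|\le L\sqrt{1-u^2}.\tag{2.3}$$

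For a layer, the equation $u(y,Z(y,s))=s$, $|s|<1$, defines a function $Z$ which extends continuously to $\Gamma\times[-1,1]$. With $Z_0=Z(\cdot,0)$ we have $|\nabla_\Gamma Z|\le C$ and $|Z-Z_0|\le\pi L\varepsilon/2$. We set
$$\mathbf p(y,s)=(q,p)=Du(y,Z(y,s)),\qquad\text{so that}\quad p\approx\varepsilon^{-1}\sqrt{1-s^2},\quad q=-p\nabla_\Gamma Z.$$
Let $v\in\mathcal K$ equal $\chi$ for $|z|\ge\delta$. We extend $u$ and $v$ by $\pm1$ to all $z\in\mathbb R$ and define
$$\zeta=z-Z(y,v),\qquad H(y)=\frac1\sigma\int(\Psi(u)-\Psi(v))\,dz,$$
$$X(y)=\int\varepsilon|Dv-\mathbf p(y,v)|^2dz,\qquad\mathcal X=\int_\Gamma X.$$
Thus $\zeta$ is the displacement of the level sets of $v$ from those of $u$, and $H$ is a mean displacement.

**Lemma 2.1.** *Let $u$ be a layer with a Lipschitz chemical potential $w$, and let $v$ be as above. Then*
$$\mathcal B(u;v)\ge c\mathcal X-C\iint\zeta^2e(v)\,dz\,dy-\iint\Big|\int_u^v\big|(Jw)(y,z)-(Jw)(y,Z(y,s))\big|\,ds\Big|\,dz\,dy.\tag{2.4}$$

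*Proof.* Let $\mathcal L(y,z,s,\mathbf r)=\frac\varepsilon2A\mathbf r\cdot\mathbf r+\frac1\varepsilon J\psi(s)$, and let a hat denote evaluation at $z=Z(y,s)$. The functions
$$P^y=-\varepsilon\hat J\hat Gq,\qquad P^s=\tfrac1\varepsilon\hat J\psi-\tfrac\varepsilon2\hat A\mathbf p\cdot\mathbf p,\qquad b=\mathcal L_z(y,Z,s,\mathbf p)/p$$
are continuous on $\Gamma\times[-1,1]$, and $|b|\le C\sqrt{1-s^2}$. Since $\nabla u=0$ where $|u|=1$, equation (1.2) gives
$$\partial_z[\mathcal L(y,z,u,Du)]-\operatorname{div}_{y,z}(\varepsilon u_zA\,Du)=\mathcal L_z+Jwu_z\quad\text{a.e.}$$
We multiply by $\varphi(y,u)$, where $\varphi\in C^1(\Gamma\times[-1,1])$, integrate by parts and substitute $s=u$. The result is
$$\int_\Gamma\int_{-1}^1\big(P^s\varphi_s+P^y\cdot\nabla_\Gamma\varphi+(b+\hat J\hat w)\varphi\big)\,ds\,dy=0.$$
Letting $\varphi$ approximate $\mathbf 1_{\{s<f(y)\}}$ we obtain
$$\int_\Gamma\big(P^s(y,f)-P^y(y,f)\cdot\nabla_\Gamma f\big)\,dy=\int_\Gamma\int_{-1}^f(b+\hat J\hat w)\,ds\,dy$$
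for smooth $f$ with $|f|<1$, and by density for all $f\in H^1(\Gamma)$ with $|f|\le1$.

We apply this to $v(\cdot,z)$ and to $u(\cdot,z)$, subtract, and integrate in $z$. The integral $\int\varepsilon(\hat Jp)(y,v)v_z\,dz$ does not depend on $v$. Adding it and completing the square we find
$$\iint\mathcal L(y,Z(y,v),v,Dv)-E(u)=\iint\tfrac\varepsilon2\hat A(Dv-\mathbf p)\cdot(Dv-\mathbf p)+\iint\int_u^v(b+\hat J\hat w)\,ds.\tag{2.5}$$
Integrating the $z$-derivative of $\int_u^v(z-Z)b\,ds$ shows that
$$\int\!\!\int_u^vb\,ds\,dz=-\int\zeta\,b(y,v)\,v_z\,dz.$$
Finally, with $s=v$, Taylor's formula and $\varepsilon|\mathbf p|^2\le Ce(v)$ give
$$\begin{aligned}&\mathcal L(y,z,v,Dv)-\mathcal L(y,Z,v,Dv)-\zeta bv_z\\&\quad=\zeta\big[\mathcal L_z(y,Z,v,Dv)-\mathcal L_z(y,Z,v,\mathbf p)\big]+\zeta b(p-v_z)+O(\zeta^2e(v))\\&\quad\ge-C|\zeta|\sqrt{\varepsilon e(v)}\,|Dv-\mathbf p|-C\zeta^2e(v).\end{aligned}$$
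We add the integral of this inequality to (2.5) and use Young's inequality. □

The next lemma bounds the error terms on each normal line. No monotonicity of $v$ is required.

**Lemma 2.2.** *Let $\lambda\ge\varepsilon$, $R\ge1$ and $I_y=\{|z-Z_0(y)|\le R\lambda\}$. For almost every $y$, with $C$ depending on $R$,*
$$|\nabla_\Gamma H|\le C(X^{1/2}+X),\qquad\int_{I_y}|v-u(y,z-H)|\,dz\le C\lambda X^{1/2},\tag{2.6}$$
$$\int\min(\zeta^2,\lambda^2)e(v)\,dz+\int_{I_y}\Big|\int_u^v|z-Z|\,ds\Big|\,dz\le C\big(\min(H^2,\lambda^2)+\lambda^2X\big).\tag{2.7}$$

*Proof.* We have $e(v)\le C\varepsilon(p^2+|Dv-\mathbf p|^2)$ and $p^2\le(v_z-p)^2+2pv_z$, where $p=p(y,v)$. Hence, for every $z_1$,
$$\int_{z_1}^\infty e(v)\,dz\le C\big(X+(1-v(z_1))^{3/2}\big),\tag{2.8}$$
and similarly on $(-\infty,z_1)$. In particular $\int e(v)\,dz\le C(1+X)$. Since
$$\sigma\nabla_\Gamma H=\int\Psi'(v)\big(v_z\,q/p-\nabla_\Gamma v\big)\,dz,$$
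the first inequality in (2.6) follows by Cauchy-Schwarz. The other two estimates are immediate if $X\ge c$, and for $X=0$ they follow from the argument below with $X$ replaced by an arbitrarily small positive number. So let $X>0$ be small. We rescale $z$ so that $\varepsilon=1$.

Choose $H_0$ with $v(Z_0+H_0)=0$. Put $\tilde u=u(\cdot-H_0)$ and $\xi=\zeta-H_0$, so that $v(z)=\tilde u(z-\xi)$. On the interval $\{|\tilde u|<1\}$ let $r(z)$ be the distance to the nearer endpoint. By (2.3), $\tilde u_z\approx r$ and $1-|\tilde u|\approx r^2$.

We start at $Z_0+H_0$, where $\xi=0$ and $r\approx1$. As long as $|\xi|\le r/2$ we have $p\approx r$ and $\xi_z=(p-v_z)/p$. Therefore
$$|\xi|\le C(X/r)^{1/2},\qquad|v-\tilde u|\le Cr|\xi|\le C(Xr)^{1/2}.\tag{2.9}$$
By continuity, $|\xi|\le r/2$ and (2.9) hold on all of $I_0=\{r\ge C'X^{1/3}\}$ if $C'$ is large.

At the endpoints of $I_0$ we have $1-|v|\le CX^{2/3}$. By (2.8) the energy of $v$ outside $I_0$ is at most $CX$. Consequently $v$ does not change sign on either component of $\mathbb R\setminus I_0$, and $1-|v|\le2\psi(v)$ yields
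$$\int_{\mathbb R\setminus I_0}\big(e(v)+|v-\tilde u|\big)\,dz\le CX.\tag{2.10}$$
Thus $\sigma|H-H_0|\le\int|v-\tilde u|\le CX^{1/2}$, which completes (2.6).

By (2.9), $\int_{I_0}\xi^2e(v)\le CX$. Together with (2.10) this bounds the first term in (2.7). In the second term we split the inner integral at $\tilde u$. The part between $u$ and $\tilde u$ contributes at most $\min(H_0^2,C\lambda^2)$. The part between $\tilde u$ and $v$ contributes at most $C\lambda X$ outside $I_0$. On $I_0\cap I_y$ its integrand satisfies $|z-Z|\le\min(|H_0|+|\xi|,C\lambda)$. By (2.9) the contribution there is at most $C\min(|H_0|,\lambda)X^{1/2}+CX$. □

**Theorem 2.1.** *Let $u$ be a layer over $\Gamma$ with a Lipschitz chemical potential $w$. Then for all $v\in\mathcal K$*
$$\mathcal B(u;v)\ge-C\big(1+\|w\|_\infty^3+\|\nabla w\|_\infty^{3/2}\big)\|v-u\|_*^2.$$

*Proof.* Let $\phi=v-u$ and $\lambda=\lambda_0/(1+\|w\|_\infty+\|\nabla w\|_\infty^{1/2})$, with $\lambda_0\ll\delta$ to be chosen. We have to show $\mathcal B\ge-C\lambda^{-3}\|\phi\|_*^2$. By (2.2) we may assume $\lambda\ge\varepsilon$.

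Let $u_\pm=\Theta((z\pm\frac34\delta)/\varepsilon)$ and $v'=\max(u_-,\min(v,u_+))$. Then $v'$ lies between $u$ and $v$. It equals $v$ for $|z|\le\delta/2$ and $\chi$ for $|z|\ge\delta$. We form $\zeta,H,X$ with $v'$ and put
$$S=\mathcal X+\lambda^{-3}\|\phi\|_*^2.$$
Let $\mathcal N_i=\{|z-Z_0|\le R_i\lambda\}$. Here $R_1=\pi L+1$, and $R_2$ is so large that $\Omega\setminus\mathcal N_2$ has distance greater than $2\lambda$ from $\mathcal N_1$. For small $\lambda_0$ we have $v'=v$ in $\mathcal N_2$.

We shall use cut-off functions $0\le f_j\le1$ with $|\nabla f_j|\le C/\lambda$, whose supports have diameter at most $C\lambda$ and bounded overlap. By duality,
$$\sum_j(\phi,f_j)^2\le C\lambda^{d-2}\|\phi\|_*^2.\tag{2.11}$$

*Step 1: near the layer.* We claim that
$$\int_\Gamma\min(H^2,\lambda^2)\le C\lambda^2S.\tag{2.12}$$
Cover $\Gamma$ by geodesic balls $Q_j$ of radius $\lambda$ with bounded overlap. Let $X_j$ and $H_j$ be the means of $X$ and $H$ on $Q_j$. The balls with $X_j\ge1$ contribute at most $C\lambda^2\mathcal X$. On the others, (2.6) and the Sobolev-Poincaré inequality in dimension $d-1\le2$ give
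$$\int_{Q_j}|H-H_j|^2\le C\lambda^2|Q_j|X_j.$$
Let $f_j$ be supported in the part of $\mathcal N_2$ over $Q_j$, and equal to one in the part of $\mathcal N_1$ over $\frac12Q_j$. The function $u(y,z-H_j)-u(y,z)$ has one sign. Its integral along a normal segment of $\mathcal N_1$ has modulus at least $2\min(|H_j|,\lambda)$. Using (2.6) again we get
$$|Q_j|\min(|H_j|,\lambda)\le C|(\phi,f_j)|+C\lambda|Q_j|X_j^{1/2}.$$
We square, divide by $|Q_j|\approx\lambda^{d-1}$ and sum by means of (2.11). This proves (2.12).

*Step 2: away from the layer.* Let $m=\int_{\Omega\setminus\mathcal N_2}|\phi|$. Cover $\Omega\setminus\mathcal N_2$ by sets $O_j=B_\lambda(x_j)\cap\Omega$ with centres in this set and bounded overlap. On $B_{2\lambda}(x_j)\cap\Omega$ the function $u$ is constant, say $-1$, so that $\phi=1+v\ge0$.

If the mean of $\phi$ on $O_j$ is at least $1/2$, then $\int_{O_j}\phi\le C\lambda^{-d}(\phi,f_j)^2$, where $f_j$ equals one on $O_j$ and is supported in $B_{2\lambda}(x_j)$. Otherwise $v<0$ on half of $O_j$. Then Poincaré's inequality for $\Psi(v)^+$ and the bound $1+v\le C(\Psi(v)^++\psi(v))$ give $\int_{O_j}\phi\le C\lambda\int_{O_j}e(v)$. Summing,
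$$m\le C\lambda\Big(\int_{\Omega\setminus\mathcal N_1}e(v)+\lambda^{-3}\|\phi\|_*^2\Big).$$
Outside $\mathcal N_1$ we have $|\zeta|\ge\lambda$. So (2.7) and (2.12) give $\int_{\Omega\setminus\mathcal N_1}e(v')\le CS$, and hence
$$E(v)-E(v')\ge cm/\lambda-CS.\tag{2.13}$$
On the other hand $e(v')=\Xi\cdot\nabla\Psi(v')$ almost everywhere on $\{v\ne v'\}$. Therefore
$$E(v)-E(v')\ge-\int_\Omega(\Psi(v)-\Psi(v'))\operatorname{div}\Xi\ge-Cm.\tag{2.14}$$

*Step 3: conclusion.* In the tube $|\zeta|\le2\delta$, so $\zeta^2\le(2\delta/\lambda)^2\min(\zeta^2,\lambda^2)$. In the last term of (2.4) we use the Lipschitz bound for $Jw$ in $\mathcal N_2$ and the sup bound elsewhere. By (2.7) and (2.12),
$$\mathcal B(u;v')\ge c\mathcal X-C(\delta^2+\lambda_0)S-C\lambda_0m/\lambda.$$
Also $|(w,v-v')|\le\lambda_0m/\lambda$. Combining (2.13) and (2.14) with weights $\delta$ and $1-\delta$ we arrive at
$$\mathcal B(u;v)\ge c\mathcal X-C(\delta+\lambda_0)S+(c\delta-C\lambda_0)m/\lambda.$$
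It remains to choose first $\delta$ and then $\lambda_0$ small. □

For a time step, the sup norms in Theorem 2.1 are automatically small enough.

**Corollary 2.1.** *For every $M$ there is $\tau_0>0$ with the following property. Let $u$ be a layer whose chemical potential satisfies $\|w\|_{H^1}\le M$ and (1.4), where $g\in\mathcal K$ and $\tau\le\tau_0$. Then*
$$\mathcal B(u;v)\ge-\tfrac1{4\tau}\|v-u\|_*^2\qquad\forall v\in\mathcal K.\tag{2.15}$$
*In particular $u$ is the only minimizer of (1.3), and (1.7) holds with $u$ in place of $u^n$.*

*Proof.* We have $|\Delta w|\le2/\tau$. For small $r$, local elliptic estimates and the embedding $H^1\subset L^6$ give
$$\|\nabla w\|_\infty\le C(r^{-3/2}M+r/\tau),\qquad\|w\|_\infty\le C(r^{-1/2}M+r\|\nabla w\|_\infty).$$
With $r=\tau^{2/5}$ we get $\|\nabla w\|_\infty\le C\tau^{-3/5}$ and $\|w\|_\infty\le C\tau^{-1/5}$. The constant in Theorem 2.1 is thus at most $C\tau^{-9/10}$. This proves (2.15), and the rest follows from (2.1). □

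The bound $\tau^{-9/10}$ suffices for one step but not for Gronwall's lemma. Between two layers a better estimate holds. Put
$$n_w(y)=\operatorname*{ess\,sup}_{|z|<\delta}(|w|+|\nabla w|),\qquad N_t(w)=1+\|n_w\|_{L^2(\Gamma_t)}.$$
We call $w$ *moderate* if
$$\|w\|_\infty+\sup_tN_t(w)\le\varepsilon^{-3/4},\qquad\|\nabla w\|_\infty\le\varepsilon^{-19/10}.$$

**Lemma 2.3.** *Let $u$ and $v$ be layers over $\Gamma_t$. Let $w$ be a moderate chemical potential of $u$, and let $N=N_t(w)$.*

*(i) We have $\mathcal B(u;v)\ge-CN^3\|v-u\|_*^2$.*

*(ii) If $u-v=\tau\Delta w$ and $\|w\|_{H^1}\le M$, then $\mathcal B(u;v)\ge\tau^2(cN^4-C)$, with constants depending on $M$.*

*Proof.* Let $\phi=v-u$. Now $\zeta$ can be regarded as a function of $(y,s)$, namely the difference of the two inverse functions. Then $\sigma H=\int\zeta\sqrt{1-s^2}\,ds$. By (2.3) for both functions, $|\nabla_\Gamma\zeta|\le C$, $|\zeta-H|\le C\varepsilon$ and
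$$X\ge c\int_{-1}^1\big((1-s^2)^{1/2}|\nabla_\Gamma\zeta|^2+\varepsilon^{-2}(1-s^2)^{3/2}\zeta_s^2\big)\,ds.$$
Hence $|\zeta(y,s)-\zeta(y,0)|^2\le C\varepsilon^2X(1-s^2)^{-1/2}$, and
$$\int_{-1}^1|\zeta-H|^2ds\le C\varepsilon^2X,\qquad|\nabla_\Gamma H|\le C\min(1,X^{1/2}).\tag{2.16}$$
The two error terms in (2.4) are at most $C\int_\Gamma(1+n_w)\int\zeta^2ds$. As $\varepsilon^2\|n_w\|_\infty$ is small, we obtain
$$\mathcal B(u;v)\ge c\mathcal X-CN\|H\|_{L^4(\Gamma)}^2.\tag{2.17}$$

Let $\lambda=c_1/N$ with a small constant $c_1$. Then $\lambda\ge\varepsilon$. We test $\phi$ with
$$f=J^{-1}H\,\beta\Big(\frac{z-Z_0}{|H|+\lambda}\Big),$$
where $\beta$ is a fixed cut-off function, chosen so that the last factor equals one on the support of $\phi$. For small $\delta$ and $c_1$ the support of $f$ lies in the tube. By (2.16),
$$\|f\|_{H^1}^2\le C\int_\Gamma\big((|H|+\lambda)|\nabla_\Gamma H|^2+H^2/\lambda\big)\le C\big(\lambda\mathcal X+\|H\|^2/\lambda\big),$$
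$$-(\phi,f)=\int_\Gamma H\int\zeta\,ds\ge\|H\|^2-C\varepsilon^2\mathcal X.$$
These two bounds, and then Ladyzhenskaya's inequality on $\Gamma$, yield
$$\|H\|^2\le C(\lambda^2\mathcal X+\lambda^{-1}\|\phi\|_*^2),\qquad\|H\|_{L^4}^2\le C(\lambda\mathcal X+\lambda^{-2}\|\phi\|_*^2).\tag{2.18}$$
For small $c_1$, (2.17) becomes
$$\mathcal B(u;v)\ge c\mathcal X-CN^3\|\phi\|_*^2,\tag{2.19}$$
which proves (i).

For (ii) we note that for continuous $f$
$$(u-v,f)=\int_{-1}^1\int_0^1\int_\Gamma\zeta\,(Jf)(y,Z+\theta\zeta)\,dy\,d\theta\,ds.$$
So $u-v$ is a superposition of surface densities, bounded by $C|\zeta(\cdot,s)|$, on uniformly Lipschitz graphs over $\Gamma$. We use the following consequence of the theorem of Coifman, McIntosh and Meyer [12], see [21]. On a compact Lipschitz boundary, the nontangential maximal function of the gradient of a single layer potential, taken from either side, is bounded in $L^2$ by the $L^2$-norm of the density. The constant depends only on the Lipschitz character and the aperture.

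The normal segments of $\Gamma$ lie in such nontangential regions. Hence the Newtonian potential $P$ of $(u-v)/\tau$ satisfies
$$\big\|\sup_z|\nabla P|\big\|_{L^2(\Gamma)}\le\frac C\tau\int_{-1}^1\|\zeta(\cdot,s)\|\,ds.$$
Moreover $w-P$ is harmonic in $\Omega$ and $\|\nabla P\|_{L^2(\mathbb R^d)}\le\|\nabla w\|$, so that $|\nabla(w-P)|\le C$ in the tube. Also $\sup_z|w|$ is bounded in $L^2(\Gamma)$ by $CM$. With (2.16), (2.18) and $\|\phi\|_*\le M\tau$ we get
$$N\le C\big(1+\lambda\mathcal X^{1/2}/\tau+\lambda^{-1/2}\big).$$
Since $\lambda=c_1/N$, this gives $N^4\le C(1+\mathcal X/\tau^2)$. Now (ii) follows from (2.19). □

## 3. Regularity of the inactive set

Condition (2.3) is not stable under small perturbations. We therefore alternate it with a condition which is stable.

**Definition 3.1.** Let $0<\eta\le\delta/4$. A function $u\in\mathcal K$ is *$\eta$-flat over* $\Gamma$ if there is $h:\Gamma\to\mathbb R$ with
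$$\|h\|_{W^{1,\infty}(\Gamma)}\le\eta,\qquad\|u-\Theta((z-h)/\varepsilon)\|_{L^\infty(\Omega)}\le\eta.$$
Here the profile is continued by $\chi$ outside the tube.

**Lemma 3.1.** *There is $\eta_0>0$ such that the following holds for small $\varepsilon$. If $u$ is $\eta_0$-flat over $\Gamma_t$ and has a moderate chemical potential, then $u$ is a layer over $\Gamma_{t'}$ whenever $|t'-t|\le\eta_0$.*

*Proof.* We use the directional monotonicity argument for obstacle problems, see [8]. For $x_0\in\Omega$ let $U(\xi)=u(x_0+\varepsilon\xi)$ and $W(\xi)=\varepsilon w(x_0+\varepsilon\xi)$. We write $o(1)$ for quantities which tend to zero with $\eta_0+\varepsilon$. Then $-\Delta U=(U+W)\mathbf 1_{\{|U|<1\}}$ and $|W|+|\nabla W|=o(1)$. By symmetry it suffices to treat the upper obstacle.

The minimum principle for $\Phi+|\xi|^2/(8d)$ on $B_{1/10}\cap\{U<1\}$ shows the following.

(P) Let $\Phi$ be continuous and $\Phi\ge-1/(800d)$ on $\overline B_{1/10}$. If $\Phi=0$ on $\{U=1\}$ and $\Delta\Phi\le-1/4$ on $\{U<1\}$, then $\Phi(0)\ge0$.

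We first take $\Phi=U-1$. This shows that $u=\chi$ at all points outside $\{|z-h|\le2\varepsilon\}$ whose distance from $\partial\Omega$ is at least $\varepsilon$. In the remaining collar $1-|u|$ is nonnegative and subharmonic, vanishes on the inner boundary and satisfies the Neumann condition. Testing with $1-|u|$ shows that it vanishes there too.

Now let $|z-h|\le2\varepsilon$ at $x_0$, and let $\nu=\nabla z(x_0)$. Since $|\Delta U|\le2$, interpolation shows that $U$ is $o(1)$-close in $C^1(B_1)$ to some $\Theta(\xi\cdot\nu+a)$. If $|U(0)|\le3/4$ this gives (2.3) at $x_0$, with $\nabla u$ almost parallel to $\nu$. If $U(0)\ge3/4$ we apply (P) to
$$\Phi=4\partial_eU+U-1,\qquad|e|=1,\quad e\cdot\nu\ge\tfrac12.$$
Indeed $\Phi\ge-o(1)$, and on $\{U<1\}$ we have
$$\Delta\Phi=-4\partial_e(U+W)-(U+W)\le-\tfrac14.$$
Thus $\partial_eU(0)\ge0$ for all these $e$. It follows that the angle between $\nabla u$ and $\nabla z$ is at most $\pi/6$ everywhere.

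It remains to show $|\nabla U(0)|\approx r$, where $r=\sqrt{1-U(0)}\in(0,\frac12]$. Harnack's inequality gives $1-U\le Cr^2$ in $B_{r/2}$, and the interior gradient estimate gives $|\nabla U(0)|\le Cr$. This holds at every point, so $\sqrt{1-U}$ is Lipschitz. Hence $1/2<U<1$ in $B_\rho$, where $\rho=c_0r$ and $c_0$ is small.

In this ball $-\Delta U\ge1/4$, so $\sup_{B_{\rho/2}}|\nabla U|\ge\rho/(8d)$. Also $\partial_\nu U\ge|\nabla U|/2$ and $|\Delta\partial_\nu U|\le2$ there. Harnack's inequality yields
$$\rho/(16d)\le C(\partial_\nu U(0)+\rho^2).$$
For small $c_0$ we conclude $\partial_\nu U(0)\ge cr$. The constants in the last two paragraphs depend only on $d$. The bound on the angle leaves room to replace $z_t$ by $z_{t'}$. This defines $L$ and proves the lemma. □

The converse needs only an $H^1$-bound for $w$, and it gives arbitrarily good flatness.

**Lemma 3.2.** *For all $M$ and $\eta$ there is $\kappa>0$ with the following property. Let $\varepsilon\le\kappa$, and let $u$ be a layer over $\Gamma_t$ with chemical potential $w$. If $\|w\|_{H^1}\le M$ and $\|u-\chi(t)\|_*\le\kappa$, then $u$ is $\eta$-flat over $\Gamma_t$ and $|E(u)-\sigma|\Gamma_t||\le\eta$.*

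*Proof.* We consider a sequence of such functions with $\kappa\to0$ and convergent times, and omit its index. The functions $Z_0$ are uniformly Lipschitz, so they tend to zero uniformly. Let $x_\varepsilon\to x_0$ be zeros of $u$, and let $\nu$ be the normal of the limit surface at $x_0$. We claim that
$$u(x_\varepsilon+\varepsilon\xi)\to\Theta(\xi\cdot\nu)\quad\text{in }C^1_{\rm loc}(\mathbb R^d).\tag{3.1}$$
This suffices. Indeed, (3.1) implies that $Z_0$ has oscillation $o(\varepsilon)$ on balls of radius $\varepsilon$, uniformly on $\Gamma$. A smoothing $h$ of $Z_0$ on the scale $\varepsilon$ then has the properties in Definition 3.1. Also $\int e(u)\,dz\to\sigma$ uniformly in $y$.

We use Cartesian coordinates $(x',x_3)$ centred at $x_\varepsilon$, with $e_3=\nu$. If $d=2$ we add a dummy variable to $x'$. In a small fixed cylinder, (2.3) holds with $u_3$ in place of $u_z$ and $2L$ in place of $L$. Let $I$ be the set $\{|u|<1\}$ in this cylinder, let $I_r=I\cap\{|x'|<r\}$, and let $\theta=\arcsin u$. The map $x\mapsto(x',\varepsilon\theta)$ takes $I$ to the product of a disc and an interval. Its differential and the inverse of its differential are bounded. With $\omega=\varepsilon u_3^2$ we have $\omega\,dx\approx\cos^2\theta\,d\theta\,dx'$.

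As in the work on De Giorgi's conjecture, see [3], we consider the bounded quotient $\varsigma=u_i/u_3$, $i\in\{1,2\}$. Differentiating (1.2) we find in $I$
$$\operatorname{div}(\omega\nabla\varsigma)=u_iw_3-u_3w_i=\operatorname{div}\big(w(u_ie_3-u_3e_i)\big).$$
We test with $\varphi(x')^2(\varsigma-k)$, where $k\in\mathbb R$. No term arises on the free boundary, because cutting off on $\{a<\cos\theta<2a\}$ has weighted Dirichlet energy $O(a)$ for fixed $\varepsilon$. Thus
$$\mathcal E(r):=\int_{I_r}\omega|\nabla\varsigma|^2\le\frac C{r^2}\int_{I_{2r}\setminus I_r}\omega(\varsigma-k)^2+\frac C\varepsilon\int_{I_{2r}}w^2.$$
The last term is at most $Cr$, since $\sup_{x_3}|w|$ is bounded in $L^4(dx')$ by $C\|w\|_{H^1}$. In particular $\mathcal E$ is bounded.

For $r\ge\varepsilon$ we apply Poincaré's inequality on the product of the annulus and the interval with weight $\cos^2\theta$. This gives
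$$\mathcal E(r)\le C(\mathcal E(2r)-\mathcal E(r))+Cr.$$
By hole filling [22] there is $\alpha>0$ with $\mathcal E(r)\le Cr^{2\alpha}$ for $r\ge\varepsilon$. Let $\varsigma_r$ be the mean of $\varsigma$ on $I_r$ with respect to $\cos^2\theta\,d\theta\,dx'$. Poincaré's inequality and a dyadic summation give $|\varsigma_{r'}-\varsigma_r|\le Cr^\alpha$ for $\varepsilon\le r'\le r$.

Now $-\varsigma$ is the slope of the level sets of $u$. These converge uniformly to a smooth graph with zero slope at the origin. So $\limsup|\varsigma_r|\le Cr$ for each fixed $r$. It follows that $\varsigma_{R\varepsilon}\to0$ and $\mathcal E(R\varepsilon)\to0$ for each $R\ge1$. For $U_\varepsilon(\xi)=u(x_\varepsilon+\varepsilon\xi)$ this implies $\partial_iU_\varepsilon\to0$ in $L^2_{\rm loc}$.

Finally $\varepsilon w(x_\varepsilon+\varepsilon\,\cdot)\to0$ in $L^6_{\rm loc}$, so $U_\varepsilon$ is precompact in $C^1_{\rm loc}$ by (1.2). Any limit $U$ depends only on $\xi_3$, vanishes at zero, and increases from $-1$ to $1$ on a bounded interval. It is $C^1$ and solves $U''=-U$ where $|U|<1$. Hence $U=\Theta$. □

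**Lemma 3.3.** *For each $t$ there is $u_A(t)\in\mathcal K$ with a chemical potential $w_A(t)$ such that*
$$\|u_A-\Theta(z_t/\varepsilon)\|_\infty+\|u_A-\chi\|_*+\|w_A-w_*\|_\infty\le C\varepsilon,\qquad\|w_A\|_{W^{1,\infty}}\le C.$$

*Proof.* Let $\rho=z/\varepsilon$ and $k(y)=\Delta z(y,0)$. We set $u_A=\chi$ for $|\rho|\ge\pi/2$, and otherwise
$$u_A=\sin\rho+\varepsilon k(y)U_1(\rho),\qquad U_1(\rho)=\tfrac\pi4-\tfrac12(\rho\sin\rho+\cos\rho).$$
We have $U_1'=-\frac12\rho\cos\rho$, $U_1(\pm\frac\pi2)=0$ and $U_1''+U_1=\frac\pi4-\cos\rho$. So $u_A$ is $C^{1,1}$ and nondecreasing in $z$. In the strip $|\rho|<\pi/2$,
$$-\varepsilon\Delta u_A-u_A/\varepsilon=-\tfrac\pi4k-(\Delta z-k)\cos\rho-\varepsilon k\,\Delta z\,U_1'-\varepsilon^2U_1\Delta k.$$
By (1.5) the difference between this function and $w_*$ is $O(\varepsilon)$ and has a bounded Lipschitz constant. We extend the difference to $\Omega$ with the same bounds and add $w_*$. This defines $w_A$, and (1.1) holds because $|\varepsilon w_A|\le1$. Lastly,
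$$|(u_A-\chi,f)|\le C\varepsilon\int_\Gamma\sup_z|f|\le C\varepsilon\|f\|_{H^1}.\qquad\square$$

## 4. Unique solvability of the time steps

For very small $\tau$ we do not know that every $w^n$ is moderate. The next lemma shows that exceptions are rare.

**Lemma 4.1.** *Let $g$ and $u$ have chemical potentials $w_g$ and $w$. Suppose that (1.4) holds and that $\|w\|_{H^1}\le M$. Then*
$$\mathcal B(u;g)+\mathcal B(g;u)\le\tfrac\tau2\big(\|\nabla w_g\|^2-\|\nabla w\|^2\big).\tag{4.1}$$
*If $\varepsilon$ is small, depending on $M$, then $w$ is moderate or*
$$\|\nabla w\|^2\le\|\nabla w_g\|^2-\tau\varepsilon^{-4}.\tag{4.2}$$

*Proof.* The left side of (4.1) equals $(w-w_g,u-g)=\tau(\nabla(w_g-w),\nabla w)$, which gives (4.1).

Suppose that $\|\nabla\Delta w\|\le\varepsilon^{-5/2}$. Then $\|w\|_{H^3}\le C\varepsilon^{-5/2}$ and $\|w\|_{H^2}\le C\varepsilon^{-5/4}$. Agmon's inequality, in $\Omega$ and on normal lines, gives
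$$\|w\|_\infty+N_t(w)\le C\varepsilon^{-5/8},\qquad\|\nabla w\|_\infty\le C\varepsilon^{-15/8}.$$
So $w$ is moderate. Otherwise we use (2.2) and $\|\Delta w\|^2\le M\|\nabla\Delta w\|$. The left side of (4.1) is then at least
$$\tau^2\varepsilon(1-M\varepsilon^{1/2})\|\nabla\Delta w\|^2\ge\tfrac12\tau^2\varepsilon^{-4}.\qquad\square$$

We now fix some constants. By Lemma 3.1, $u^0$ is a layer, so $E(u^0)\le C$. Also $\|u^0-\chi(0)\|_*\le C\varepsilon$. Let $C_0$ be the Lipschitz constant of $t\mapsto\sigma|\Gamma_t|$, and put
$$D_0^2=1+\max(K^2|\Omega|,\,2C_0+2).$$

Mean values are controlled as in [10]. Multiplying (1.2) by $\Xi\cdot\nabla u$ gives $|\int u\operatorname{div}(w\Xi)|\le CE(u)$, while $\int\chi\operatorname{div}\Xi=-2|\Gamma|$. Hence there are $\kappa_0$ and $M$ such that
$$E(u)\le E(u^0),\quad\|\nabla w\|\le4D_0,\quad\|u-\chi(t)\|_*\le\kappa_0\quad\Longrightarrow\quad\|w\|_{H^1}\le M.\tag{4.3}$$
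In this situation (1.2) and $W^{2,6}$-estimates on balls of radius $\varepsilon$ also give
$$\|\nabla u\|_\infty\le C/\varepsilon.\tag{4.4}$$

We call an index $k$ *regular* if $w^k$ is moderate, and *exceptional* otherwise. The index $0$ is regular. We put
$$a_k=\|\nabla w^k\|^2,\qquad\Lambda_k=\begin{cases}\sup_{|t-t_k|\le\eta_0}N_t(w^k)^3&k\text{ regular},\\ \varepsilon^{-3}&k\text{ exceptional}.\end{cases}$$

**Theorem 4.1.** *Under the assumptions of Theorem 1.1, assertion (i) holds. For regular $k$, the function $u^k$ is a layer over $\Gamma_t$ whenever $|t-t_k|\le\eta_0$. Moreover, for $t_k\le T$,*
$$\|w^k\|_{H^1}\le M,\qquad\|u^k-\chi(t_k)\|_*^2\le C(\varepsilon+\tau),\qquad\sum_{t_k\le T}\tau\Lambda_k^{4/3}\le C.\tag{4.5}$$

*Proof.* A number $T_1>0$ will be determined in Step 3. Let $\kappa\le\kappa_0$ be given by Lemma 3.2 for $M$ and $\eta=\frac12\min(\eta_0,T_1)$. Neither $T_1$ nor any constant $C$ below depends on $\kappa$. The numbers $\varepsilon_0$ and $\tau_0$ are chosen last.

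We argue by induction. Suppose that (i) and the layer property hold for $k\le n-1$, together with
$$a_k\le D_0^2,\qquad\|u^k-\chi(t_k)\|_*\le\kappa/2.\tag{4.6}$$
This is true for $n=1$. By (4.2), a run of consecutive exceptional steps lasts at most $D_0^2\varepsilon^4$. In particular there are none if $\tau\ge\varepsilon^3$.

*Step 1: the next minimizer.* Let $g=u^{n-1}$. Inequality (2.15) holds with $g$ in place of $u$. If $\tau\le\varepsilon^3$ this follows from (2.2). Otherwise it follows from Corollary 2.1, or from Theorem 2.1 when $n=1$.

Let $0<\tau'\le\tau$, and let $v$ be any minimizer of $F_{\tau'}$, with chemical potential $w$. Then
$$0\ge F_{\tau'}(v)-F_{\tau'}(g)\ge-D_0\|v-g\|_*+\tfrac1{4\tau'}\|v-g\|_*^2.$$
Hence $\|\nabla w\|=\|v-g\|_*/\tau'\le4D_0$. By (1.5), $\chi$ is Lipschitz in time for $\|\cdot\|_*$, so $\|v-\chi(t_n)\|_*\le\kappa$. Thus (4.3) and (4.4) apply to $v$. By Lemma 4.1, $w$ is moderate if $\tau'\ge\varepsilon^3$.

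Let $l\le n-1$ be the last regular index. By Lemma 3.2, $u^l$ is $\eta_0/2$-flat over $\Gamma_{t_n}$. For $\tau'=\min(\tau,\varepsilon^3)$ we have $\|v-u^l\|_*\le C\varepsilon^3$. Put $s=\|v-u^l\|_\infty$. By (4.4), testing with a bump function of radius $cs\varepsilon$ gives
$$\|v-u^l\|_*\ge cs(s\varepsilon)^{5/2}.$$
So $s\le C\varepsilon^{1/7}$, and $v$ is $\eta_0$-flat over $\Gamma_{t_n}$. If $\tau\le\varepsilon^3$, then (i) follows from (2.1) and (2.2). If in addition $n$ is regular, Lemma 3.1 gives the layer property.

Let now $\tau>\varepsilon^3$. Consider the set of those $\tau'\in[\varepsilon^3,\tau]$ for which $F_{\tau'}$ has a minimizer that is $\eta_0$-flat over $\Gamma_{t_n}$. It contains $\varepsilon^3$. By (4.4), minimizers for $\tau''\to\tau'$ have uniformly convergent subsequences, and their limits minimize $F_{\tau'}$. So the set is closed.

It is also open. Indeed, an $\eta_0$-flat minimizer is a layer by Lemma 3.1. It is then the only minimizer by Corollary 2.1, and it is $\eta_0/2$-flat by Lemma 3.2. All minimizers for nearby $\tau''$ are therefore uniformly close to it, and hence $\eta_0$-flat.

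So the set contains $\tau$. We have obtained (i) and the layer property for $k=n$, and (4.6) with the weaker bounds $16D_0^2$ and $\kappa$. It remains to improve these two bounds.

*Step 2: summability of $\Lambda_k$.* For $1\le k\le n$ we claim that
$$a_k-a_{k-1}+c\tau\Lambda_k^{4/3}\le C\tau\Lambda_{k-1}.\tag{4.7}$$
If $k$ is exceptional, this follows from (4.2). If $k$ and $k-1$ are regular, we use (4.1), with Lemma 2.3(ii) for $\mathcal B(u^k;u^{k-1})$ and Lemma 2.3(i) for $\mathcal B(u^{k-1};u^k)$. If $k$ is regular and $k-1$ is exceptional, we use (4.1), (2.2) and $\Lambda_k^{4/3}\le\varepsilon^{-3}=\Lambda_{k-1}$.

We sum (4.7) and use $\Lambda_0\le C$ and Young's inequality. This gives $\sum_{k\le n}\tau\Lambda_k^{4/3}\le C$. By Hölder's inequality and (4.7),
$$\tau\Lambda_k\le C\tau^{1/4},\qquad\sum_{k\le n}\tau\Lambda_k\le C,\qquad a_n\le a_j+C_1(t_n-t_j)^{1/4}\quad(j\le n).\tag{4.8}$$

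*Step 3: the bound for $a_n$.* Choose $T_1$ with $C_1(3T_1)^{1/4}\le1$. It suffices to find $j\le n$ with $t_n-t_j\le3T_1$ and $a_j\le D_0^2-1$. If $t_n\le3T_1$ we take $j=0$.

Otherwise, since exceptional runs are short, there are regular indices $i<i'\le n$ with $t_n-t_i\le3T_1$ and $t_{i'}-t_i\ge T_1$. Minimality and Lemma 3.2 give
$$\tfrac12\sum_{i<j\le i'}\tau a_j\le E(u^i)-E(u^{i'})\le C_0(t_{i'}-t_i)+T_1.$$
So $a_j\le2C_0+2\le D_0^2-1$ for one of these $j$.

*Step 4: the distance to $\chi$.* Let $e^k=u^k-\chi(t_k)$. Its mean $\bar e=O(\varepsilon)$ does not depend on $k$. By (1.4) and (1.5),
$$\|e^k\|_*^2-\|e^{k-1}\|_*^2\le-2\int_{t_{k-1}}^{t_k}(w^k-w_*(t),e^k-\bar e)\,dt.$$
By Lemma 3.3 the integrand differs by $O(\varepsilon+\tau)$ from
$$(w^k-w_A(t),u^k-u_A(t))=\mathcal B(u^k;u_A)+\mathcal B(u_A;u^k)\ge-C\Lambda_k\|u^k-u_A\|_*^2.$$
For exceptional $k$ the last inequality is (2.2). For regular $k$ it is Lemma 2.3(i), since $u_A(t)$ is a layer by Lemma 3.1. Hence
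$$\|e^k\|_*^2\le\|e^{k-1}\|_*^2+C\tau\Lambda_k\big(\|e^k\|_*^2+\varepsilon+\tau\big).$$
By (4.8) and the discrete Gronwall lemma, $\|e^n\|_*^2\le C(\varepsilon+\tau)$. This is at most $\kappa^2/4$ for small $\varepsilon_0$ and $\tau_0$. The induction is complete, and (4.5) has been proved along the way. □

## 5. The error estimate

*Proof of Theorem 1.1.* It remains to prove (ii) and the second bound in (iii). We compare the iterates $u^k$ for the step $\tau$ with the iterates $\tilde u^l$ for the step $\tau/2$. Let $U$ and $\tilde U$ be their piecewise linear interpolants on $[0,t_n]$. Let $\mathcal E$ and $\tilde{\mathcal E}$ be the piecewise linear interpolants of their energies.

Suppose that $t$ lies in the $k$-th coarse and the $l$-th fine interval, and put
$$\Lambda(t)=\Lambda_{k-1}+\Lambda_k+\tilde\Lambda_{l-1}+\tilde\Lambda_l.$$
Then $\int_0^{t_n}\Lambda\le C$ by (4.5). Let $v,v'$ be any two of $u^{k-1},u^k,\tilde u^{l-1},\tilde u^l$. Then $\|v-v'\|_*\le\|U-\tilde U\|_*+C\tau$ and
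$$\mathcal B(v;v')\ge-C\Lambda(t)\|v-v'\|_*^2.\tag{5.1}$$
Indeed, if both indices are regular this is Lemma 2.3(i) over $\Gamma_t$, and otherwise it is (2.2).

Since $U'=\Delta w^k$, every admissible $v$ satisfies
$$(U',u^k-v)_*=E(v)-E(u^k)-\mathcal B(u^k;v).$$
We take the convex combination of these identities which produces $\tilde U(t)$, and subtract the one which produces $U(t)$. With (5.1) we get
$$(U',U-\tilde U)_*\le\tilde{\mathcal E}-\mathcal E+\mathcal B(u^k;u^{k-1})^++C\Lambda\big(\|U-\tilde U\|_*^2+\tau^2\big).$$
We add the same inequality with the two schemes exchanged. The energies cancel, and
$$\tfrac12\tfrac d{dt}\|U-\tilde U\|_*^2\le\mathcal B(u^k;u^{k-1})^++\mathcal B(\tilde u^l;\tilde u^{l-1})^++C\Lambda\big(\|U-\tilde U\|_*^2+\tau^2\big).$$
By (4.1) and (5.1),
$$\mathcal B(u^k;u^{k-1})^+\le\tfrac\tau2(a_{k-1}-a_k)+C\tau^2\Lambda(t).$$
The first term telescopes, so the time integral of the left side is at most $C\tau^2$. The same holds for the fine scheme. Gronwall's lemma gives $\|u^n-\tilde u^{2n}\|_*\le C\tau$.

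We apply this to the steps $2^{-j}\tau$ and sum over $j\ge0$. For fixed $\varepsilon$, the energy on the admissible set is lower semicontinuous, and it becomes convex after adding $\frac1{8\varepsilon^3}\|\cdot\|_*^2$. For such functionals on a Hilbert space, the implicit scheme converges at each time to the gradient flow as the step tends to zero [4, Theorem 4.0.4]. This gradient flow is $u_\varepsilon$, and (ii) follows.

The same limit in (4.5) gives $\|u_\varepsilon(t_n)-\chi(t_n)\|_*\le C\varepsilon^{1/2}$. Together with (ii) this completes (iii). □

**Remark 5.1.** Some assumption on the data is necessary for (i). Let $g\equiv0$ and $\tau\ge(4+a)\varepsilon^3$ with $a>0$. By Weyl's law there are Neumann eigenvalues $\mu$ with $\varepsilon^2\mu\to1/2$. For small $\varepsilon$ they satisfy $\varepsilon\mu-1/\varepsilon+1/(\tau\mu)<0$. So zero is not a minimizer, and since $F_\tau$ is even there are at least two minimizers. For general data the condition of [5] is therefore asymptotically sharp.

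**Remark 5.2.** Assertion (ii) is false for the semi-implicit scheme of [5], unless $\Gamma_t$ is stationary. That scheme minimizes $F_\tau(v)+\frac1{2\varepsilon}\|v-g\|^2$. The argument given in [13] for the Allen-Cahn equation then yields $\|u^n-u^0\|^2\le2n\varepsilon E(u^0)$. For fixed $\tau$ the iterates thus stop moving as $\varepsilon\to0$, while $u_\varepsilon(t)\to\chi(t)$. This agrees with the comparison of the two schemes in [5, Example 1].

**Remark 5.3.** Theorem 1.1 concerns global minimizers of the time-discrete problem. We do not claim that the optimality system (1.1), (1.4) has no other solutions, nor that an active set iteration finds the minimizer. Corollary 2.1 gives a sufficient condition for recognizing it: a solution of that system which is a layer and satisfies $\|w\|_{H^1}\le M$ is the global minimizer as soon as $\tau\le\tau_0(M)$.
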